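# The Price of Asynchrony in Over-the-Air Aggregation for Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air computation (AirComp) is accurate because many devices share one sample of channel noise. Semi-asynchronous federated edge learning loses part of this gain: the updates are spread over $T$ rounds, and the global model collects noise in each of them. This paper determines how much of the loss is unavoidable. In each round, $n$ new devices obtain independent Gaussian updates. Each device may spend energy $E$ per coordinate in at most $m$ prescheduled rounds of a Gaussian multiple-access channel, and the server must track the running sum. We find the optimal worst-round mean squared error up to universal constants for all $T,n,m,E$, among all nonlinear codes with noiseless feedback, unlimited bandwidth and unlimited block length. With many devices per round, asynchrony multiplies the error by a factor of order $m^2T^{1/m}$ for $m\le\frac12\ln T$, and of order $\ln^2T$ for larger $m$. For large $T$ and small $E$, the factor is asymptotically $m(m!\,T)^{1/m}$ for fixed $m$, and $\pi^{-2}\ln^2T$ for unrestricted $m$. Linear codes attain these constants without additional bandwidth.

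**Index Terms**—Federated edge learning, semi-asynchronous aggregation, over-the-air computation, power control, feedback.

## I. Introduction

In federated edge learning (FEEL), wireless devices train a common model with the help of a parameter server (PS). The PS needs only the sum of their updates, and AirComp lets the channel form this sum. The receiver noise then enters once, however many devices take part.

This gain requires simultaneous transmission, but heterogeneous devices finish training at different times. Time-triggered schemes therefore aggregate whichever updates are ready at fixed intervals [2]. Kou, Ji, Zhong and Zhang [1] combined this mechanism with AirComp. Their convergence bound contains a noise term that grows as fewer devices share a round, and they tune the power of each upload accordingly.

This leaves a basic conflict. Shortening the aggregation period by a factor $T$ gives a fresher model, but the same updates now carry $T$ noise samples. We ask whether this loss belongs to the channel or to the convention that each update is uploaded once.

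Known limits of computation over multiple-access channels concern data that are available simultaneously [3], [4]. Retransmission schemes for AirComp likewise spend several slots on one fixed sum [5], [6]. The closest work on *running* sums lies in other fields. Private continual counting uses tree and square-root factorizations of the summation matrix [7]–[10], and the constant $1/\pi$ is that of triangular truncation [11], [12]. Tenenbaum et al. [13] found a related polynomial trade-off between error and the number of concurrent shufflers. Bentley and Saxe [14] introduced binomial merging for dynamic data structures.

Our codes adapt these known constructions. The lower bounds in those works concern privacy, matrix factorizations or merging strategies, and do not cover nonlinear channel codes with feedback. The contributions are as follows.

- For independent Gaussian updates and prescheduled transmissions, we determine the optimal aggregation error up to universal constants in all four parameters (Theorem 1). With many devices per round, the factor $T$ is unavoidable for one upload per update and falls to order $\sqrt T$ for two.
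- With unrestricted transmissions, the price of asynchrony is asymptotically $\pi^{-2}\ln^2T$ at low energy (Theorem 2). It is attained by repeating each update with power inversely proportional to its age.
- For every fixed number of uploads, we find the exact low-energy asymptotic constant, both for many and for few devices per round (Theorem 3).
- All lower bounds follow from one reduction (Lemma 1). It represents any nonlinear feedback code by vectors whose orthogonality records which devices have shared the channel.

## II. System Model

### A. FL Problem and Periodic Aggregation

A PS and $K$ devices train a model in $\mathbb R^d$. We consider a window of $T$ aggregation rounds in which every device produces one local update. The update $u_k\in\mathbb R^d$ of device $k$ becomes ready in round $t_k$, called its arrival. Exactly $n$ devices arrive in each round, so $K=nT$.

Over an ideal channel, the global model after round $r$ would be

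$$
w^r=w^0+\frac{S_r}{K},\qquad S_r=\sum_{k:\,t_k\le r}u_k. \tag{1}
$$

The case $T=1$ is synchronous aggregation, and $n=1$ is fully asynchronous aggregation.

### B. Aggregation via AirComp

Round $s$ has three steps.

(a) **Broadcast.** The downlink is error-free, as in [1]. Every device may learn all earlier received signals, together with a shared random seed $y_0$ that is independent of the updates and the noise.

(b) **Upload.** After channel inversion, the PS receives

$$
y_s=\sum_{k}x_{k,s}+z_s\in\mathbb R^W,\qquad x_{k,s}=f_{k,s}(u_k,y_0,\dots,y_{s-1}). \tag{2}
$$

The encoders $f_{k,s}$ are arbitrary measurable maps. The noises $z_s\sim\mathcal N(0,I_W)$ are independent of each other and of the updates.

(c) **Global update.** The PS forms an arbitrary estimate $\hat S_r(y_0,\dots,y_r)$ and uses it in (1).

With $e_r=S_r-\hat S_r$, the *distortion* of the code is

$$
D=\max_{1\le r\le T}\frac1d\,\mathbb E|e_r|^2. \tag{3}
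$$

For the losses $F_k(w)=\frac12|w-u_k|^2$, the best model for the devices present in round $r$ is $S_r/(nr)$. Any training algorithm that tracks this model over the channel is therefore also a code.

## III. Error Analysis and Power Control

### A. Error Analysis

***Assumption 1:*** *The updates are independent and $\mathcal N(0,I_d)$.*

***Assumption 2:*** *The received energy of each device satisfies $\sum_s\mathbb E|x_{k,s}|^2\le dE$.*

***Assumption 3:*** *Device $k$ is silent outside a set $\mathcal T_k\subseteq\{t_k,\dots,T\}$ of at most $m$ rounds. The designer chooses these sets in advance.*

Let $D_m$ be the infimum of (3) over all $d$, all $W$ and all such codes. Taking $m=T$ removes the limit on transmissions. We write

$$
P=e^E-1,\qquad \psi_m(x)=\min_{j\in\{1,\dots,m\}}j^2x^{1/j}.
$$

For random vectors in $\mathbb R^d$, put $\langle a,b\rangle=\mathbb E[a^{\mathsf T}b]/d$, with norm $\|\cdot\|$. The updates are orthonormal in this inner product, and $\|e_r\|^2\le D$.

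***Lemma 1:*** *For every code there are random vectors $c_{k,s}$, with partial sums $\zeta_{k,r}=\sum_{s\le r}c_{k,s}$, such that:*

*(i) $c_{k,s}=0$ for $s\notin\mathcal T_k$, and every $c_{k,s}$ is orthogonal to every update.*

*(ii) For fixed $k$, the vectors $c_{k,s}$ are orthogonal and $\sum_s\|c_{k,s}\|^2\le P$.*

*(iii) $c_{k,s}\perp c_{l,s'}$ unless $\mathcal T_k\cap\mathcal T_l$ contains a round no later than $\min(s,s')$.*

*(iv) If $\hat S$ is a square-integrable function of $y_0,\dots,y_r$, then for all $r'\ge r$ and all real $A_1,\dots,A_K$,*

$$
\Big\langle \sum_lA_lu_l-\hat S,\ u_k+\zeta_{k,r'}\Big\rangle=A_k. \tag{4}
$$

*Proof:* See Appendix A. ∎

The proof uses test functions with zero conditional mean, as in Bayesian estimation bounds [15]. Property (iii) is what allows us to count transmissions in the presence of feedback.

***Lemma 2:*** *For every code and every integer $1\le b\le T$,*

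$$
D\ge\frac{\big(\ln\lfloor T/b\rfloor+\frac12\big)^2}{\pi^2\big(P+\frac1{nb}\big)}. \tag{5}
$$

*Proof:* Let $N=\lfloor T/b\rfloor$. For $1\le i\le N$, let $\bar\xi_i$ be the average of $u_k+\zeta_{k,T}$ over the $nb$ devices with $(i-1)b<t_k\le ib$. Lemma 1 gives

$$
\|\bar\xi_i\|^2\le P+\frac1{nb},\qquad \langle e_{jb},\bar\xi_i\rangle=\mathbf 1\{i\le j\}.
$$

Following [11], we test this matrix against $1/(j-i+\frac12)$. The latter Toeplitz matrix has norm at most $\pi$, since its symbol has constant modulus $\pi$. Hence

$$
\pi N\sqrt{D\Big(P+\frac1{nb}\Big)}\ \ge\ \sum_{i=0}^{N-1}\frac{N-i}{i+\frac12}\ \ge\ N\Big(\ln N+\frac12\Big).
$$

The last step uses $\sum_{i<N}(i+\frac12)^{-1}\ge2+\ln\frac{2N+1}{3}$. ∎

The main result is the following. The symbol $\asymp$ denotes equality up to universal constant factors.

***Theorem 1:*** *Under Assumptions 1–3, for all $T,n,m\ge1$ and $E>0$,*

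$$
D_m\asymp\min\bigg\{nT,\ \min_{1\le\ell\le T}\bigg[\underbrace{n(\ell-1)}_{(a)}+\underbrace{\frac{\psi_m(T/\ell)}{e^E-1}}_{(b)}\bigg]\bigg\}. \tag{6}
$$

*For $E\le1$, this order is attained for every $d$ by a linear code with $W=d$ and no feedback.*

*Proof:* See Appendix B. ∎

The value $nT$ is the cost of never transmitting. Term (a) is the cost of aggregating only every $\ell$ rounds, and term (b) is the cost of channel noise. Thus (6) also identifies an aggregation period that is optimal up to constants.

If $nP\ge T$, then (6) reduces to $D_m\asymp\psi_m(T)/P$. Aggregating the same devices synchronously has optimal distortion of order $1/P$. The price of asynchrony is therefore of order $\psi_m(T)$. This equals $m^2T^{1/m}$ for $m\le\frac12\ln T$, and has order $\ln^2T$ for larger $m$ and $T\ge2$. In this regime, order $\ln T$ uploads per update are necessary and sufficient for the best order of error.

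The next two theorems give leading constants.

***Theorem 2:*** *Under Assumptions 1–3 with $m=T$, fix $E$ and let $T\to\infty$. Uniformly in $n$,*

$$
(1-o(1))\frac{\ln^2T}{\pi^2(e^E-1)}\le D_T\le(1+o(1))\frac{\ln^2T}{\pi^2E}. \tag{7}
$$

*Proof:* Apply Lemma 2 with $b=\lceil\ln T\rceil$ for the lower bound, and (10) below for the upper bound. ∎

***Theorem 3:*** *Under Assumptions 1–3, fix $m$ and $E$, and let $T\to\infty$ with $n=n(T)$. Define*

$$
\Delta(p)=
\begin{cases}
\dfrac{m\,(m!\,T)^{1/m}}{p}, & \text{if } n/T^{1/m}\to\infty,\\[2ex]
\Big((m+1)!\,nT\,(m/p)^m\Big)^{1/(m+1)}, & \text{if } n/T^{1/m}\to0.
\end{cases}
$$

*In either case,*

$$
(1-o(1))\,\Delta(e^E-1)\le D_m\le(1+o(1))\,\Delta(E). \tag{8}
$$

*Proof:* See Appendix C. ∎

The upper bounds in (7) and (8) are attained by linear codes with $W=d$ and no feedback. Since $(e^E-1)/E\to1$ as $E\to0$, their constants are optimal among all codes at low energy.

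### B. Power Control

**1) Unrestricted transmissions.** We use the square-root factorization of [8], [9]. Let $\alpha_j=\binom{2j}{j}4^{-j}$ and $G=\sum_{j<T}\alpha_j^2$. For $s\ge t_k$, set

$$
x_{k,s}=\sqrt{E/G}\,\alpha_{s-t_k}u_k,\qquad
\hat S_r=\sqrt{G/E}\,\sum_{s\le r}\alpha_{r-s}y_s. \tag{9}
$$

The $\alpha_j$ are the coefficients of $(1-x)^{-1/2}$, so $\sum_{i=0}^j\alpha_i\alpha_{j-i}=1$ for every $j$. Every arrived update thus has weight exactly one in $\hat S_r$, and only channel noise remains. Since $\alpha_j^2\le1/(\pi j)$ for $j\ge1$,

$$
D\le\frac{G^2}{E}\le\frac{(\ln T+1+\pi)^2}{\pi^2E}. \tag{10}
$$

The power of an update decays inversely with its age. Unlike the staleness discount of [1], this decay does not reduce the weight of the update in the model.

**2) At most $m$ transmissions.** We use the binomial schedule of [14], with waiting added at its lowest level. The waiting parameter $\omega$ is either $0$ or $m/(nE)$.

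> **Algorithm 1: Schedule $\mathsf B(j,q)$**
>
> 1. If $j=0$, stay silent for $\lfloor q\omega\rfloor$ rounds and return.
> 2. If $q=0$, return.
> 3. Run $\mathsf B(j-1,q)$.
> 4. In the next round, all devices that have arrived during this call, including that round, send $\sqrt{E/m}\,u_k$. The PS replaces its estimate of their sum by $\sqrt{m/E}$ times the received signal.
> 5. Run $\mathsf B(j,q-1)$ for the subsequent arrivals.

The PS estimates an update that has not yet been transmitted by zero.

***Lemma 3:*** *The schedule $\mathsf B(m,q)$ satisfies Assumptions 2 and 3, and has distortion at most $qm/E$ over $T$ rounds whenever*

$$
T<\max\bigg\{\binom{q+m}{m},\ \omega\binom{q+m}{m+1}\bigg\}. \tag{11}
$$

*Proof:* By induction, each device transmits at most $j$ times in $\mathsf B(j,q)$.

Also by induction, the error for the devices of that call is at most $qm/E$. For $j=0$ it is at most $nq\omega\le qm/E$. In Step 3 the induction hypothesis applies. From Step 4 on, it is a sum of independent errors with total variance at most $m/E+(q-1)m/E$.

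Let $\lambda(j,q)$ be one plus the length of the schedule. Then

$$
\lambda(j,q)=\lambda(j-1,q)+\lambda(j,q-1),
$$

with $\lambda(j,0)=1$ and $\lambda(0,q)\ge\max(1,q\omega)$. Pascal's identity shows that $\lambda(m,q)$ is at least the right side of (11). ∎

For (9), and for Algorithm 1 with $\omega=0$, the error depends only on the noise. These two guarantees hold for any updates with $\mathbb E|u_k|^2\le d$, including correlated updates computed from earlier global models.

**3) High energy.** A standard hybrid digital–analog layer [16] covers $E>1$.

***Lemma 4:*** *For $E>1$, the upper bounds on $D_m$ given by these codes remain valid with $E$ replaced by $e^{E-1}$.*

*Proof:* Fix $\sigma^2>e^{-(E-1)}$. A standard Gaussian source has rate-distortion function $\frac12\ln(1/\sigma^2)$, and a unit-noise Gaussian channel of unlimited bandwidth carries half a nat per unit energy [17]. Hence, for large $d$, there is a quantizer $Q$ with

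$$
|Q(u)|\le\sqrt d,\qquad \mathbb E|u-Q(u)|^2\le d\sigma^2,
$$

whose index can be sent with energy $d(E-1)$ and vanishing error probability.

Each device sends its index on dedicated channel uses in its first transmission round. It also runs the linear code with unit energy on $(u_k-Q(u_k))/\sigma$. The PS multiplies the linear estimate by $\sigma$ and adds the decoded points.

The noise part of the distortion is then that of the linear code with energy $\sigma^{-2}$, and the waiting part is unchanged. The quantization points are bounded, so decoding errors contribute $o(1)$ as $d\to\infty$. ∎

Consequently the leading constants in Theorems 2 and 3 are determined within a factor $e$ at every energy.

**4) Other aggregation rules.** Momentum and age-dependent weights replace $S_r$ by $\sum_kA_{r,t_k}u_k$, where $A$ is a fixed lower-triangular $T\times T$ matrix. Let $\gamma_2(A)$ be the minimum of $\max_r|b_r|\cdot\max_t|c_t|$ over all factorizations $A_{rt}=b_r^{\mathsf T}c_t$.

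***Proposition 1:*** *For this target, under Assumptions 1–3 with $m=T$,*

$$
\frac{\gamma_2(A)^2}{P+1/n}\le D_T\le\frac{\gamma_2(A)^2}{E}.
$$

*Proof:* Average (4), with $r'=T$, over the devices arriving in round $t$. This gives $A_{rt}=\langle e_r,\bar\xi_t\rangle$ with $\|\bar\xi_t\|^2\le P+1/n$, which proves the lower bound.

For the upper bound, take an optimal factorization with $\max_t|c_t|^2=E$ and make it causal as in [10]. Apply Gram–Schmidt to $c_T,\dots,c_1$ in this order, obtaining $q_T,\dots,q_1$, with $q_s=0$ when the residual vanishes. Then $q_s^{\mathsf T}c_t=0$ for $s<t$. Since $A$ is lower triangular, $b_r^{\mathsf T}q_s=0$ for $s>r$.

Let device $k$ send $(q_s^{\mathsf T}c_{t_k})u_k$, and let the PS output $\sum_{s\le r}(b_r^{\mathsf T}q_s)y_s$. The error is noise of variance at most $|b_r|^2$. ∎

## IV. Numerical Results

Table I evaluates the guarantees of Section III-B without waiting. The entries are computed from the formulas and are not simulations. Synchronous linear aggregation has value 1.

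**TABLE I. Normalized distortion $E\cdot D$**

| Code | $T=10$ | $T=100$ | $T=1000$ |
|---|---|---|---|
| One upload per update | 10 | 100 | 1000 |
| Algorithm 1, $m=2$ | 8 | 26 | 88 |
| Algorithm 1, $m=3$ | 9 | 21 | 51 |
| Power profile (9) | 3.2 | 6.4 | 10.7 |

All rows use the same energy budget and the same bandwidth per round. At $T=100$, a second upload lowers the error by about 6 dB, and (9) lowers it by about 12 dB. The gain is small when the period is comparable to the training latency, as in the experiments of [1]. At $E=0.1$, the leading constants on the two sides of (7) and (8) differ by at most 5.2%.

## V. Conclusion

For independent Gaussian updates and prescheduled transmissions, we determined the optimal error of semi-asynchronous over-the-air aggregation up to universal constants. With many devices per round, the linear growth of noise in $T$ comes from uploading each update once. Retransmission reduces it to order $\ln^2T$, and neither nonlinear coding nor feedback improves this order.

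The results concern aggregation error and do not give convergence rates for general losses. The leading constants are exact only as $E\to0$. We have not treated the transmit cost of inverting deep fades, or a limited number of transmission rounds chosen adaptively.

## Appendix A: Proof of Lemma 1

Let $\mathcal H_{k,r}$ be the $\sigma$-field generated by $y_0,\dots,y_r$ and all updates except $u_k$. Define

$$
\tilde u_{k,r}=u_k-\mathbb E[u_k\mid\mathcal H_{k,r}],\qquad v_{k,r}=\|\tilde u_{k,r}\|^2.
$$

Given $\mathcal H_{k,s-1}$, the inputs of all other devices in round $s$ are known. Therefore

$$
I(u_k;y_s\mid\mathcal H_{k,s-1})\le h(x_{k,s}+z_s)-h(z_s)\le\tfrac12\mathbb E|x_{k,s}|^2.
$$

Summing over $s$ and using the Gaussian maximum-entropy bound gives

$$
\tfrac d2\ln(2\pi e\,v_{k,r})\ge h(u_k\mid\mathcal H_{k,r})\ge\tfrac d2\ln(2\pi e)-\tfrac{dE}{2}.
$$

Hence $v_{k,r}\ge e^{-E}$. Put

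$$
\xi_{k,r}=\tilde u_{k,r}/v_{k,r},\qquad c_{k,s}=\xi_{k,s}-\xi_{k,s-1}.
$$

Since $\xi_{k,0}=u_k$, we have $\xi_{k,r}=u_k+\zeta_{k,r}$.

The vector $\xi_{k,r}$ is orthogonal to every square-integrable $\mathcal H_{k,r}$-measurable vector, and $\langle\xi_{k,r},u_k\rangle=1$. This proves (iv) and the orthogonality in (i).

For $r\le r'$ we have $\langle\tilde u_{k,r},\tilde u_{k,r'}\rangle=v_{k,r'}$, so $\langle\xi_{k,r},\xi_{k,r'}\rangle=1/v_{k,r}$. The increments are therefore orthogonal, and their squared norms sum to $1/v_{k,T}-1\le P$. This proves (ii).

Let $\varphi$ denote the standard Gaussian density in the appropriate dimension. The conditional density of $u_k$ given $\mathcal H_{k,r}$ is proportional to

$$
\varphi(u_k)\prod_{s\in\mathcal T_k,\ s\le r}\varphi\Big(y_s-\sum_{l:\,s\in\mathcal T_l}f_{l,s}(u_l,y_0,\dots,y_{s-1})\Big). \tag{12}
$$

It does not change in a round in which $k$ is silent. This completes (i).

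For (iii), suppose that $s\le s'$ and that $k,l$ share no round up to $s$. If $s=s'$ or $k=l$, one of the two vectors is zero. Otherwise (12) does not involve $u_l$ for $r\le s$. Then $c_{k,s}$ is $\mathcal H_{l,s}$-measurable, so it is orthogonal to both $\xi_{l,s'}$ and $\xi_{l,s'-1}$. ∎

## Appendix B: Proof of Theorem 1

### A. Upper Bound

Silence gives distortion $nT$. Otherwise fix $\ell\in[1,T]$ and $j\le m$. Let each device wait for the next multiple of $\lfloor\ell\rfloor$, which costs at most $n(\ell-1)$. There are $T'\le2T/\ell$ such rounds.

On these rounds, apply Lemma 3 with $j$ in place of $m$, $\omega=0$ and $q=\lceil j(T')^{1/j}\rceil$. Condition (11) holds because $\binom{q+j}{j}\ge(1+q/j)^j>T'$. The noise contributes at most

$$
\frac{qj}{E}\le\frac{4j^2(T/\ell)^{1/j}}{E}.
$$

For $E\le1$ we have $E\ge P/e$. For $E>1$, apply Lemma 4 and use $e^{E-1}\ge P/e$.

### B. A Weighted Inequality

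Take any code with finite distortion $D$. Set

$$
\ell=1+D/n,\qquad X=T/\ell,\qquad a_{rk}=r-t_k+\ell\quad(t_k\le r\le T).
$$

We show that for every $\Lambda\ge1$,

$$
\ln X-3\le m(3+\ln\Lambda)+\sqrt{2DP/\Lambda}. \tag{13}
$$

Give the pair $(r,k)$ the weight $1/a_{rk}$. The total weight is

$$
n\sum_{i=0}^{T-1}\frac{T-i}{i+\ell}\ge K(\ln X-1). \tag{14}
$$

Let $N_s$ be the number of devices scheduled in round $s$, and let $M_{k,r}=\sum_{s\in\mathcal T_k,\,s\le r}N_s$. Call $(r,k)$ *near* if $a_{rk}\le\Lambda M_{k,r}/n$, and *far* otherwise.

*Near pairs.* Assign a near pair to the first $s\in\mathcal T_k$ with $a_{rk}\le\Lambda M_{k,s}/n$. Then $s\le r$. For fixed $(k,s)$, the assigned values $a_{rk}$ are spaced by one, lie in an interval of length $\Lambda N_s/n$, and are at least $a_{sk}\ge1$. Their total weight is thus at most

$$
1+\ln\Big(1+\frac{\Lambda N_s}{n\,a_{sk}}\Big).
$$

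List the devices of round $s$ from latest to earliest arrival. The $i$-th has $na_{sk}\ge i$, because only $n$ devices arrive per round. So the weight assigned to round $s$ is at most

$$
\sum_{i=1}^{N_s}\Big(1+\ln\frac{2\Lambda N_s}{i}\Big)\le N_s(3+\ln\Lambda).
$$

Since $\sum_sN_s\le mK$, the near pairs have total weight at most $mK(3+\ln\Lambda)$.

*Far pairs.* Summing over the devices $k$ with $(r,k)$ far, define

$$
U_r=\sum_k\frac{u_k}{a_{rk}},\qquad Z_r=\sum_k\frac{\zeta_{k,r}}{a_{rk}}.
$$

By (4), the far pairs have total weight $\sum_r\langle e_r,U_r+Z_r\rangle$.

We use twice that $\sum_{i\ge0}(a+i)^{-2}\le2/a$ for $a\ge1$. First, $\|U_r\|^2\le2n/\ell$, and so

$$
\sum_r\langle e_r,U_r\rangle\le T\sqrt{2nD/\ell}\le\sqrt2\,K.
$$

Next, let $\sigma_{kl}$ be the first round of $\mathcal T_k\cap\mathcal T_l$, or $\infty$ if there is none. By Lemma 1(iii), increments before $\sigma_{kl}$ do not contribute to $\langle\zeta_{k,r},\zeta_{l,r}\rangle$. Lemma 1(ii) then gives

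$$
\frac{|\langle\zeta_{k,r},\zeta_{l,r}\rangle|}{a_{rk}a_{rl}}
\le\frac12\sum_{\sigma_{kl}\le s\le r}\bigg(\frac{\|c_{k,s}\|^2}{a_{rk}^2}+\frac{\|c_{l,s}\|^2}{a_{rl}^2}\bigg).
$$

At most $M_{k,s}$ devices $l$ satisfy $\sigma_{kl}\le s$. For a far pair with $r\ge s$, we have $a_{rk}>\Lambda M_{k,s}/n$. Hence

$$
\sum_r\|Z_r\|^2
\le\sum_k\sum_{s\in\mathcal T_k}\|c_{k,s}\|^2M_{k,s}\sum_{\substack{r\ge s\\(r,k)\text{ far}}}\frac1{a_{rk}^2}
\le\frac{2nKP}{\Lambda}.
$$

By Cauchy–Schwarz, $\sum_r\langle e_r,Z_r\rangle\le K\sqrt{2DP/\Lambda}$. Comparing these three bounds with (14) proves (13).

### C. Lower Bound

Below, $c$ denotes a positive universal constant.

*Case 1: $\ln X\ge7m$.* Take $\Lambda=e^{-7}X^{1/m}$ in (13). This gives $\sqrt{2DP/\Lambda}\ge4m-3\ge m$. Hence

$$
DP\ge\tfrac12e^{-7}m^2X^{1/m}\ge c\,\psi_m(X).
$$

*Case 2: $7\le\ln X<7m$.* The choice $j=\lceil\frac17\ln X\rceil\le m$ shows that $\psi_m(X)\le e^7\ln^2X$. Apply Lemma 2 with $b=\lceil\ell\rceil$, for which $D/(nb)\le1$ and $\lfloor T/b\rfloor\ge X/4$. It gives

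$$
DP\ge\pi^{-2}\ln^2(X/4)-1\ge c\,\psi_m(X).
$$

In both cases $\ell\le T$ and $D=n(\ell-1)$. Thus $D$ is at least a constant times the bracket in (6) at this $\ell$.

*Case 3: $\ln X<7$.* If $\ell\ge2$, then $D\ge n\ell/2\ge c\,nT$. If $\ell<2$, then $T<2e^7$, and Lemma 2 with $b=1$ gives $D\ge c\min\{nT,T/P\}$. Since $\psi_m(T)\le T$, this also implies the lower bound in (6). ∎

## Appendix C: Proof of Theorem 3

The upper bounds follow from Lemma 3. In the first regime, take $\omega=0$ and $q=\lceil(m!\,T)^{1/m}\rceil$. In the second, take $\omega=m/(nE)$ and $q=\lceil((m+1)!\,T/\omega)^{1/(m+1)}\rceil$.

For the lower bounds, consider a code with distortion at most $D$. Put $\rho=DP$ and $\nu=n+D$. We prove that, as $\rho\to\infty$ with $m$ fixed,

$$
nT\le(1+o(1))\frac{(\rho/m)^m}{m!}\Big(n+\frac{D}{m+1}\Big), \tag{15}
$$

uniformly in the code and in $n$, $D$ and $P$.

This suffices. For fixed $0<\epsilon<1$, the choice $D=(1-\epsilon)\Delta(P)$ gives $\rho\to\infty$. It gives $D/n\to0$ in the first regime and $D/n\to\infty$ in the second. In both, it contradicts (15) for large $T$.

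### A. A Crude Count

For $0\le j\le m$ and $\theta\in[0,1]$, a *$(j,\theta)$-system* consists of a horizon $h\le T$, a set $\mathcal B$ of devices, and vectors $g_1,\dots,g_h$ such that:

- each $k\in\mathcal B$ has $t_k\le h$ and at most $j$ transmissions up to round $h$;
- $\|g_r\|^2\le\theta D$ for every $r$;
- $\langle g_r,u_k+\zeta_{k,r}\rangle=1$ for $k\in\mathcal B$ and $t_k\le r\le h$.

The whole code is an $(m,1)$-system with $g_r=e_r$. Let $\mathcal T_k^i$ consist of the first $i$ rounds of $\mathcal T_k\cap[1,h]$, or all of them if there are fewer. Put $\zeta_k^i=\sum_{s\in\mathcal T_k^i}c_{k,s}$.

**Covering fact.** *If $\|g\|^2\le D$ and $\eta>0$, then some set of at most $i\rho/\eta^2$ rounds meets $\mathcal T_k^i$ for every $k$ with $\langle g,\zeta_k^i\rangle\ge\eta$.*

To see this, choose a maximal family of such devices whose sets $\mathcal T_k^i$ are disjoint. Their vectors $\zeta_k^i$ are orthogonal by Lemma 1(iii). Bessel's inequality limits the family to $\rho/\eta^2$ members. The union of their sets has the required property.

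Let $C_j$ be the largest number of devices in a $(j,1)$-system. Bessel's inequality gives $C_0\le D$.

For $i\ge1$, a given round $s$ lies in $\mathcal T_k^i$ for at most $n+C_{i-1}$ devices of a system. Indeed, those that arrived before $s$ form an $(i-1,1)$-system with horizon $s-1$.

At most $4D$ devices have $\langle g_h,u_k\rangle>\frac12$. The covering fact with $\eta=\frac12$ applies to the others. Thus $C_j\le4D+4j\rho(n+C_{j-1})$. For $\rho\ge1$ we obtain

$$
C_j=O(\nu\rho^j),\qquad \#\{k\in\mathcal B:s\in\mathcal T_k^i\}=O(\nu\rho^{i-1}). \tag{16}
$$

### B. The Inductive Claim

Fix $\delta>0$. Let $\varepsilon_{k,i}=\|c_{k,s}\|^2/P$, where $s$ is the $i$-th round of $\mathcal T_k$, and let $\varepsilon_{k,i}=0$ if there is no such round. Define

$$
\mu_k^j=\prod_{i=1}^j\frac1{\varepsilon_{k,i}+\delta},\qquad
\Phi_j(\theta)=\frac{n\theta^j}{j!}+\frac{D\theta^{j+1}}{(j+1)!}.
$$

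We claim that for $1\le j\le m$, uniformly over $\theta$ and all $(j,\theta)$-systems,

$$
\sum_{k\in\mathcal B}\mu_k^j\le\rho^j\big(\Phi_j(\theta)+o(\nu)\big). \tag{17}
$$

Since $\sum_i\varepsilon_{k,i}\le1$, the arithmetic–geometric mean inequality gives $\mu_k^m\ge(m/(1+m\delta))^m$. Also $\Phi_m(1)\ge\nu/(m+1)!$. So (17) implies (15), because $\delta$ is arbitrary.

We prove (17) by induction on $j$. The weights are at most $\delta^{-j}$, so any set of $o(\nu\rho^j)$ devices may be discarded.

In a $(j,\theta)$-system, the devices whose $j$-th transmission falls in a given round $s\le h$ satisfy

$$
\sum_k\mu_k^{j-1}\le\rho^{j-1}\big(\Phi_{j-1}(\theta)+o(\nu)\big). \tag{18}
$$

For $j=1$, at most $n$ of them arrive in round $s$, and at most $\theta D$ arrived earlier, by Bessel's inequality. For $j\ge2$, they form a $(j-1,\theta)$-system with horizon $s-1$, and the induction hypothesis applies.

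### C. Bound for the Last Transmissions

Suppose that all devices of a $(j,\theta)$-system make exactly $j$ transmissions by its horizon. Suppose also that a vector $g$ satisfies $\|g\|^2\le\beta D$, with $\beta\le1$, and $\langle g,u_k+\zeta_k^j\rangle=1$ for all of them. We show that

$$
\sum_{k\in\mathcal B}\mu_k^j\le\rho^j\big(\beta\,\Phi_{j-1}(\theta)+o(\nu)\big). \tag{19}
$$

Let $\eta=\rho^{-1/4}$. Call a round *large* if it is the $j$-th transmission of at least $\eta\nu\rho^{j-1}$ devices of $\mathcal B$. By (16), there are $O(\rho/\eta)$ large rounds. Discard the following devices.

1. Those with $\langle g,u_k\rangle>\eta$. There are at most $D/\eta^2$.
2. Those with $\langle g,\zeta_k^{j-1}\rangle>\eta$. By the covering fact and (16), there are $O(\nu\rho^{j-1}/\eta^2)$.
3. Those with a large round in $\mathcal T_k^{j-1}$. By (16), there are $O(\nu\rho^{j-1}/\eta)$.

The last two classes are empty when $j=1$, and all three have size $o(\nu\rho^j)$. For every remaining device, the $j$-th increment has inner product at least $1-2\eta$ with $g$.

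Now repeatedly pick a remaining device $k$ with the smallest $\varepsilon_{k,j}$, and remove every remaining device $l$ for which $\mathcal T_l^j$ meets $\mathcal T_k^j$. The picked devices have disjoint sets of rounds, so their $j$-th increments are orthogonal. Bessel's inequality gives

$$
\sum_{k\text{ picked}}\frac1{\varepsilon_{k,j}}\le\frac{\beta\rho}{(1-2\eta)^2}. \tag{20}
$$

In particular there are $O(\rho)$ picks. A device $l$ removed by the pick $k$ falls under at least one of three cases.

- *The set $\mathcal T_l^{j-1}$ meets $\mathcal T_k^j$.* By (16), this accounts for $O(\nu\rho^{j-1})$ devices over all picks.
- *The $j$-th round of $l$ lies in $\mathcal T_k^{j-1}$.* That round is not large, so this accounts for $O(\eta\nu\rho^j)$ devices over all picks.
- *The devices $k$ and $l$ have the same $j$-th round.* By the choice of $k$, we have $\mu_l^j\le\mu_l^{j-1}/\varepsilon_{k,j}$.

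The first two cases are negligible. Summing the third with (18) and (20) proves (19).

### D. Completion of the Induction

Take any $(j,\theta)$-system and fix an integer $J$. Partition $[1,h]$ into at most $J$ consecutive intervals $I_1,I_2,\dots$, each containing at most $|\mathcal B|/J+n$ arrivals from $\mathcal B$.

Let $\mathcal B_i$ consist of the devices of $\mathcal B$ that arrive and make $j$ transmissions within $I_i$. Every other device has made at most $j-1$ transmissions at the end of its arrival interval. There are at most $JC_{j-1}=o(\nu\rho^j)$ such devices, and we discard them.

Let $\Pi_i$ be the orthogonal projection onto the span of all $u_k$ and $c_{k,s}$ with $k\in\mathcal B_i$ and $s\le h$. These spans are mutually orthogonal by Lemma 1. Define

$$
\beta_i=\frac1D\min_{\max I_i\le r\le h}\|\Pi_ig_r\|^2,\qquad
\theta_i=\theta-\sum_{i'<i}\beta_{i'}.
$$

Taking $r=h$ shows that $\sum_i\beta_i\le\theta$. For $r\in I_i$, orthogonality gives $\|\Pi_ig_r\|^2\le\theta_iD$.

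Hence $\mathcal B_i$ is a $(j,\theta_i)$-system with horizon $\max I_i$. Its vectors are $\Pi_ig_r$ for $r\in I_i$, and zero for earlier $r$. Apply (19) to this system, with $g=\Pi_ig_r$ for an $r$ attaining the minimum in $\beta_i$. This gives

$$
\sum_{k\in\mathcal B_i}\mu_k^j\le\rho^j\big(\beta_i\Phi_{j-1}(\theta_i)+o(\nu)\big).
$$

At most $\sqrt J$ intervals have $\beta_i>J^{-1/2}$. By (16), together they contain $O(\nu\rho^jJ^{-1/2})+o(\nu\rho^j)$ devices.

For the other intervals, note that $\Phi_{j-1}$ is nonnegative and $\nu$-Lipschitz on $[0,1]$, and that the intervals $[\theta_i-\beta_i,\theta_i]$ have disjoint interiors. Therefore

$$
\sum_{i:\,\beta_i\le J^{-1/2}}\beta_i\Phi_{j-1}(\theta_i)
\le\int_0^\theta\Phi_{j-1}(t)\,dt+\frac{\nu}{\sqrt J}
=\Phi_j(\theta)+\frac{\nu}{\sqrt J}.
$$

Letting $\rho\to\infty$ and then $J\to\infty$ proves (17), and with it the theorem. ∎
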